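# Structural Nested Mean Models for Effect Modification by Past Outcomes Under Paired Parallel Trends

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether Difference in Differences (DiD) can reveal how the effect of a treatment depends on the level of the outcome before treatment. Structural Nested Mean Models (SNMMs) under parallel trends exclude this effect modifier, because a past outcome level is a collider. We show that if the unobserved confounder enters the outcome additively, parallel trends still holds within *pairs* of units given the *sum* of their past outcomes. This paired assumption nonparametrically identifies SNMMs that condition on the whole outcome history, and it yields doubly robust g-estimators.

We then determine what can be estimated without a model for the effect, when outcomes are bounded and adjustment variables are discrete. The effect weighted by a function $h$ of the pre-treatment outcome is estimable at rate $N^{-1/2}$ in every design if and only if $h$ is real analytic. One linear program, with no tuning parameter, attains this rate for all analytic weights. Every other weight, even an infinitely differentiable one, has a design in which no polynomial rate is attainable. We also give finite sample confidence intervals for arbitrary bounded weights, and we identify treatment regimes that respond to the outcome level.

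## 1 Introduction

In this paper, we extend SNMMs under parallel trends (Shahn et al., 2022) to effect modification by past values of the outcome. This is often the first modifier an investigator would ask about. Shahn et al. study how the effect of Medicaid expansion on uninsurance varies with unemployment and population. One would also like to know how it varies with the uninsurance rate before expansion.

Shahn et al. explain why their methods cannot answer this question. Their effect modifiers must belong to the set of variables on which parallel trends is conditioned. Adding the latest outcome to that set turns one-step parallel trends into an assumption of no unobserved confounding (Laird, 1983). In their causal graph, adding any past outcome level opens a collider path. The marginal SNMMs of Dukes et al. (2026) have the same restriction.

Our starting point is a symmetry. Suppose the outcome is the sum of a permanent component, which confounds treatment, and an independent time-varying component. Take a treated and an untreated unit with the same adjustment history, and exchange their time-varying components. Their treatments do not change, and neither does the sum of their past outcomes. Their counterfactual trends trade places. So their trends are parallel given that sum, although they need not be parallel given either unit's own outcome.

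We show that this restriction identifies effects conditional on the whole outcome history, with time-varying treatments and covariates. For two periods, the argument is a variant of that of Bonhomme and Sauder (2011).

Identification involves a deconvolution with an unknown kernel, so one might expect model-free estimation to be slow. Our main result is that the answer depends sharply on how the subgroup of interest is described. For bounded outcomes, a logistic soft threshold or a Gaussian window always permits the parametric rate. A hard threshold or a smooth compactly supported window may permit no polynomial rate at all. The dividing line is real analyticity.

Section 2 gives notation, estimands and assumptions. Section 3 covers identification and g-estimation. Section 4 gives the main result on rates, and Section 5 treats regimes that respond to the outcome. Section 6 compares our results with earlier work, and Section 7 concludes. Proofs are in the Appendix.

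## 2 Notation, SNMMs, and Assumptions

### 2.1 Notation

We observe $N$ independent and identically distributed units. At times $m=0,\dots,K$ we record covariates $Z_m$, an outcome $Y_m$, and then, for $m<K$, a treatment $A_m$ with finitely many values. Overbars denote histories, and $\Delta_m=Y_m-Y_{m-1}$.

The analyst chooses adjustment variables $\bar L_m$. These are a function of $(\bar Z_m,\bar\Delta_m)$, and $\bar L_m$ is a function of $\bar L_{m+1}$. Put

$$W_m=(\bar L_m,\bar A_{m-1}),\qquad \mathcal F_m=\sigma(\bar Y_m,W_m,A_m).$$

Thus $\mathcal F_m$ includes outcome levels, while the adjustment history $W_m$ omits them.

Fix a reference regime $g$, which assigns treatment $g_m(W_m)$ at time $m$. For $m<k$, let $Y_k^{(m)}=Y_k(\bar A_{m-1},\underline g_m)$ be the outcome at time $k$ had the unit received its observed treatments before $m$ and followed $g$ from $m$ on. For $m\ge k$, let $Y_k^{(m)}=Y_k$. The counterfactual trends are

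$$D_{mk}=Y_k^{(m)}-Y_{k-1}^{(m)},\qquad m<k.$$

All outcomes are assumed integrable.

### 2.2 SNMMs

Our targets are the blip functions

$$\gamma^*_{mk}(\bar Y_m,W_m,A_m)=E\big[Y_k^{(m+1)}-Y_k^{(m)}\mid\mathcal F_m\big],\qquad m<k. \tag{1}$$

These are the contrasts of Robins (1994, 2004) and Shahn et al. (2022), with outcome levels in the conditioning event.

**Remark 1 (Staggered adoption).** Let $A_m=1$ only in the period of initiation, and let $g=\bar 0$. Then (1) is the effect of initiating at time $m$, among initiators with a given history of outcomes and covariates.

### 2.3 Assumptions

Throughout, we assume the following for all $m<k$.

$$\textbf{Consistency: }\quad Y_k^{(m)}=Y_k^{(m+1)}\ \text{ whenever } A_m=g_m(W_m). \tag{2}$$

$$\textbf{Positivity: }\quad P\{A_m=g_m(W_m)\mid W_m\}>0\ \text{ almost surely.} \tag{3}$$

An *$m$-pair* is obtained by drawing $W_m$ and then drawing two units independently from the conditional law given $W_m$. Primes mark the second unit. Our main assumption is that, in an $m$-pair,

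$$\textbf{Paired Parallel Trends: }\quad E\big[D_{mk}-D'_{mk}\mid \bar Y_m+\bar Y'_m,\ A_m,\ A'_m,\ W_m\big]=0. \tag{4}$$

Deleting $\bar Y_m+\bar Y_m'$ from the conditioning event gives the assumption of Shahn et al. So (4) is stronger than their assumption.

It follows from a familiar model. Suppose there are independent unobserved random elements $\xi$ and $\omega$ such that, for every treatment sequence $\bar a$,

$$Y_m(\bar a_{m-1})=u(\xi)+x_m(\omega,\bar a_{m-1}),\quad Z_m(\bar a_{m-1})=z_m(\omega,\bar a_{m-1}),\quad A_m=e_m(\xi,W_m). \tag{5}$$

The functions and distributions are unrestricted. In particular, the time-varying component may be nonstationary and have any serial dependence.

Model (5) is the graph in Section 8.2 of Shahn et al., imposed for each $\bar a$, with a confounder that enters the outcome additively. Here $\xi$ collects their $U_{AY}$ and the noise in treatment, and $\omega$ collects their $U_{ZY}$ and all other noise. The collider is $\xi\to Y_0\leftarrow\omega$.

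**Lemma 1.** *Model (5) implies (4) for every $g$. In the setting of Remark 1, the first two equations of (5) are needed only for $\bar a=\bar 0$, so treatment effects may depend arbitrarily on $\xi$ and $\omega$.*

**Remark 2 (Stratifying on the baseline outcome fails).** Let $Y_t=U+X_t$ for $t=0,1$, with no treatment effect. Let $U\mid A_0=a\sim N(a,1)$, and let $X_0,X_1$ be independent standard normal variables, independent of $(U,A_0)$. Model (5) holds. However, $E[\Delta_1\mid Y_0=y,A_0=a]=(a-y)/2$, so DiD within levels of $Y_0$ reports an effect of $1/2$ at every $y$.

**Remark 3 (The graph alone is not enough).** Let $\xi$ be a fair sign and $\omega$ an independent standard normal variable. Put $A_0=1\{\xi=1\}$, $Y_1(0)=Y_0+\omega$ and $Y_1(1)=Y_0$. The choices $Y_0=\omega$ and $Y_0=-\xi\omega$ both respect the graph, both satisfy ordinary parallel trends, and give the same observed law. Their effects in the treated at $Y_0=y$ are $-y$ and $y$. Some further assumption is therefore necessary.

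## 3 Identification and g-Estimation Under Paired Parallel Trends

### 3.1 Nonparametric Identification

A *candidate* $\gamma$ is a family of integrable $\mathcal F_m$-measurable variables $\gamma_{mk}$ that vanish when $A_m=g_m(W_m)$. Define

$$H_{mk}(\gamma)=Y_k-\sum_{j=m}^{k-1}\gamma_{jk},\qquad H^\dagger_{mk}(\gamma)=H_{mk}(\gamma)-H_{m,k-1}(\gamma),$$

where $H_{mm}=Y_m$.

**Theorem 1.** *Assume (2)–(4). Suppose that for each $m$ and almost every $w$, the characteristic function of $\bar Y_m$ given $W_m=w$ and $A_m=g_m(w)$ is nonzero on a dense set. Then $\gamma^*$ is identified as the almost surely unique candidate satisfying*

$$E\big[H^\dagger_{mk}(\gamma)-H^{\dagger\prime}_{mk}(\gamma)\mid \bar Y_m+\bar Y'_m,\ A_m,\ A'_m,\ W_m\big]=0\quad\text{for all } m<k. \tag{6}$$

*The condition on characteristic functions holds whenever the outcomes have a finite exponential moment.*

**Remark 4 (A linear effect).** Take $K=1$, a binary treatment, $g=0$, no covariates and finite second moments. Suppose $\gamma^*_{01}=A_0(\psi_0+\psi_1Y_0)$. Multiplying (6) by $1$ and by $Y_0+Y_0'$, and averaging over treated–untreated pairs, gives

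$$\psi_1=\frac{\operatorname{Cov}(Y_0,\Delta_1\mid A_0=1)-\operatorname{Cov}(Y_0,\Delta_1\mid A_0=0)}{\operatorname{Var}(Y_0\mid A_0=1)}.$$

One should therefore subtract covariances across arms. The usual interaction regression subtracts slopes, which is generally biased when the baseline variances differ.

### 3.2 Estimation

Suppose the outcomes are bounded and $\gamma^*_{mk}=R_{mk}^T\psi^*$, where $\psi^*\in\mathbb R^p$ and the components of $R$ are known bounded candidates. For example, $R_{mk}$ may contain threshold functions of $Y_m$. Assume there is no redundancy: $v^TR_{mk}=0$ almost surely for all $m<k$ only if $v=0$. We can write

$$H^\dagger_{mk}(\psi)=\Delta_k-G_{mk}^T\psi,\qquad G_{mk}=\sum_{j=m}^{k-1}R_{jk}-\sum_{j=m}^{k-2}R_{j,k-1}.$$

Choose bounded $\mathbb R^p$-valued functions $q_{mk}(w,a,a',s)$ that change sign when $a$ and $a'$ are exchanged. Let $V_m=(\bar Y_m,A_m)$. For signed measures $\mu,F$ on the range of $V_m$, put

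$$\langle\mu,F\rangle_{mk}=\iint q_{mk}(W_m,a,a',\bar y+\bar y')\,\mu(d\bar y,da)\,F(d\bar y',da').$$

The nuisance parameters are

$$F^*_m(B)=P(V_m\in B\mid W_m),\qquad \mu^*_{mk}(B)=E\big[H^\dagger_{mk}(\psi^*)1\{V_m\in B\}\mid W_m\big].$$

With $\delta_v$ denoting a point mass, define

$$\Psi(\psi;F,\mu)=\sum_{m<k}\Big\{H^\dagger_{mk}(\psi)\langle\delta_{V_m},F_m\rangle_{mk}+\langle\mu_{mk},\delta_{V_m}-F_m\rangle_{mk}\Big\}$$

and $J=\sum_{m<k}E[\langle\delta_{V_m},F^*_m\rangle_{mk}G_{mk}^T]$.

We use cross-fitting (Chernozhukov et al., 2018). Estimate $(F^*,\mu^*)$ on half of the sample, using a preliminary estimate of $\psi^*$ from that half. Solve the linear equation $\sum_i\Psi_i(\psi;\hat F,\hat\mu)=0$ on the other half. Then reverse the halves and average the two solutions to obtain $\hat\psi$.

**Theorem 2.** *Assume (2)–(4) and the model above.*

*(i) For any $W_m$-dependent working measures $F_m,\mu_{mk}$ of bounded total variation,*

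$$E\,\Psi(\psi^*;F,\mu)=-\sum_{m<k}E\langle\mu_{mk}-\mu^*_{mk},\,F_m-F_m^*\rangle_{mk}. \tag{7}$$

*Thus $\Psi$ is unbiased if, for each $(m,k)$, either working measure is correct.*

*(ii) The functions $q_{mk}$ can be chosen so that $J$ is nonsingular.*

*(iii) Let $J$ be nonsingular. Suppose the $L^2(P)$ errors of $\langle\delta_{V_m},\hat F_m\rangle_{mk}$ and $\langle\hat\mu_{mk},\delta_{V_m}-\hat F_m\rangle_{mk}$ are $o_P(1)$. Suppose also that (7), evaluated at $(\hat F,\hat\mu)$, is $o_P(N^{-1/2})$. Then*

$$\sqrt N(\hat\psi-\psi^*)=J^{-1}N^{-1/2}\sum_{i=1}^N\Psi_i(\psi^*;F^*,\mu^*)+o_P(1).$$

No units need to be matched, so $W_m$ may be continuous. If $q_{mk}$ is polynomial in $s$, only finitely many ordinary regressions on $W_m$ are required. Taking $q_{mk}=c(w,a)-c(w,a')$ and $\mu_{mk}=\nu_{mk}(W_m)F_m$ recovers the estimating function of Shahn et al.

## 4 Estimation Without a Blip Model

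We now drop the parametric model. In this section, all observed and counterfactual outcomes lie in $[0,1]$, and each $W_j$ takes finitely many values. Fix $m<k$, a set $\mathcal C$ of values of $(W_m,A_m)$, and a bounded Borel function $h$. The target is

$$\theta_h=E\big[h(Y_m)\,1\{(W_m,A_m)\in\mathcal C\}\,\gamma^*_{mk}\big].$$

For $h\ge 0$, dividing by the mean weight gives the average effect in the subgroup described by $h$ and $\mathcal C$.

The *design* $\mathcal D$ is the joint law of $(Y_m,W_{k-1},A_{k-1})$. Let $\mathcal P(\mathcal D)$ be the set of laws with design $\mathcal D$ that satisfy (2)–(4). We assume no smoothness of effects, trends or distributions. The supports of $Y_m$ in different treatment arms need not overlap.

### 4.1 An Estimator and a Confidence Interval

We impute counterfactual outcomes so that (4) holds as nearly as possible in the sample. An *imputation* is an array $y=(y_i^{(j)})$ with entries in $[0,1]$, for $i\le N$ and $m\le j\le k$, such that

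$$y_i^{(k)}=Y_{ik},\qquad y_i^{(j)}=y_i^{(j+1)}\ \text{ whenever } A_{ij}=g_j(W_{ij}).$$

A *cell* is a triple $c=(j,w,a)$ with $m\le j<k$. Write $i\in c$ if $(W_{ij},A_{ij})=(w,a)$. The reference cell of $c$ is $c^g=(j,w,g_j(w))$. Let $M$ be the number of cells. Define

$$T(y)=\max_{c=(j,w,a)}\ \sup_t\Big|\frac1{N^2}\sum_{i\in c}\sum_{i'\in c^g}1\{Y_{im}+Y_{i'm}\le t\}\big\{(y_i^{(j)}-Y_{ij})-(y_{i'}^{(j)}-Y_{i'j})\big\}\Big|,$$

$$\theta_h(y)=\frac1N\sum_i h(Y_{im})\,1\{(W_{im},A_{im})\in\mathcal C\}\,(y_i^{(m+1)}-y_i^{(m)}).$$

**Algorithm 1.**

1. Find an imputation $\hat y$ that minimizes $T$, breaking ties by any measurable rule.
2. Report $\hat\theta_h=\theta_h(\hat y)$.
3. Put $\epsilon_N=\big[4+\sqrt{2\log\{(2M+2)/\alpha\}}\big]/\sqrt N$, and report the interval

$$CI_h=\{\theta_h(y)+r:\ T(y)\le4\epsilon_N,\ |r|\le\epsilon_N\|h\|_\infty\}.$$

Only the at most $N^2$ observed sums matter in the supremum over $t$. Hence Step 1 and the endpoints in Step 3 are linear programs of polynomial size. The imputation $\hat y$ does not depend on $h$. An empty interval is assigned length zero.

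**Theorem 3.** *Fix any design $\mathcal D$. The following hold uniformly over $\mathcal P(\mathcal D)$.*

*(i) For every bounded Borel $h$ and every $N$, $P(\theta_h\in CI_h)\ge1-\alpha$.*

*(ii) For every bounded Borel $h$, both $E|\hat\theta_h-\theta_h|$ and the expected length of $CI_h$ tend to zero.*

*(iii) If $h$ is real analytic on a neighborhood of $[0,1]$, both quantities are at most $CN^{-1/2}$, where $C$ depends only on $h$, $\mathcal D$, $M$ and $\alpha$.*

### 4.2 Analyticity Is Necessary

The converse already holds in the simplest setting: $K=1$, no covariates, a binary treatment, $g=0$ and $\mathcal C=\{A_0=1\}$.

**Theorem 4.** *Let $h$ be bounded and Borel. Suppose there is a point $y_0\in(0,1)$ such that $h$ does not agree almost everywhere with a real analytic function on any neighborhood of $y_0$. Then there is a design $\mathcal D$ such that, for every $\beta>0$,*

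$$\limsup_{N\to\infty}\ N^\beta\,\inf_{\tilde\theta}\ \sup_{P\in\mathcal P(\mathcal D)}E_P|\tilde\theta-\theta_h|=\infty .$$

*The infimum is over all estimators, including those that use knowledge of $\mathcal D$. The conclusion holds even if the supremum is restricted to laws satisfying (5), with $P\{A_0=1\mid u(\xi)\}$ within any prescribed distance of $1/2$.*

A right-continuous function that agrees almost everywhere with a continuous function on an open interval agrees with it everywhere there. Rescaling the outcome range therefore gives the following.

**Corollary 1.** *Let $h:\mathbb R\to\mathbb R$ be locally bounded and right-continuous. The minimax risk for $\theta_h$ is $O(N^{-1/2})$ for every bounded outcome range and every design if and only if $h$ is real analytic.*

**Remark 5 (Soft and hard thresholds).** For every $b>0$, the weight $h(y)=1/\{1+e^{-(y-0.2)/b}\}$ falls under Theorem 3(iii). Its limit as $b\to0$, a hard threshold at $0.2$, falls under Theorem 4. The constant $C$ can be very large when $b$ is small. The interval $CI_h$ is valid in both cases and does not require knowledge of $C$.

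## 5 Regimes That Respond to the Outcome

The reference regime $g$ cannot use outcome levels. We can nevertheless evaluate regimes that do.

**Theorem 5.** *(i) Assume the conditions of Theorem 1. Let $\tau\in\{0,\dots,K\}$ satisfy $\{\tau\le j\}\in\mathcal F_j$ for $j<K$. The mean outcome under usual care before $\tau$, followed by $g$ from $\tau$ on, is*

$$E\,Y_k^{(\tau)}=E\Big[Y_k-\sum_{j<k}1\{\tau\le j\}\gamma^*_{jk}\Big].$$

*(ii) Assume (5), that $P(A_m=a\mid W_m)>0$ for all $m$ and $a$, and that $Ee^{sY_0}<\infty$ for $s$ near zero. Then $E\,Y_k(d)$ is identified for every regime $d$ with rules $d_m(\bar Y_m,\bar Z_m,\bar A_{m-1})$.*

Part (i) covers rules such as "switch to $g$ the first time the outcome falls below a threshold." Part (ii) allows optimization over all regimes that use outcome levels. Its assumptions exclude effect modification by $\xi$. Effects may still vary with $\omega$, and hence with the outcome level.

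## 6 Relation to Other Work

### 6.1 Estimands

Abadie (2005), Shahn et al. (2022), Lan et al. (2025) and Dukes et al. (2026) estimate effect modification by functions of the variables given which parallel trends holds. Renson et al. (2023) evaluate regimes based on such variables. Our modifier is a variable given which parallel trends fails. The bias from matching on it is well known as regression to the mean (Daw and Hatfield, 2018).

Ishimaru (2026) identifies effects conditional on a latent trait without additivity. He uses completeness conditions and three blocks of outcomes that are independent given the trait. We require additivity, but we allow any serial dependence and need only one pre-treatment outcome. The regimes in Theorem 5(i) resemble the initiation regimes of Laurendeau et al. (2026).

### 6.2 Parallel Trends Assumptions

The closest identification result is that of Bonhomme and Sauder (2011). They combine additivity and independence with ratios of characteristic functions to recover counterfactual distributions in a two-period design. For $K=1$, the uniqueness step in Theorem 1 is essentially their argument, applied jointly to the baseline outcome and the trend. We add the paired formulation, the time-varying theory, doubly robust estimation, and the results of Section 4.

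Callaway et al. (2018) recover the joint law of baseline outcome and trend by assuming a common copula across arms. Model (5) does not imply that assumption. It fails in the Gaussian example of Remark 2 once the variance of $U$ differs between arms.

Two of our devices have analogues elsewhere. The convolution form of (4), equation (9) below, resembles the cross-relation of blind channel identification (Xu et al., 1995). Theorem 5(ii) uses the fact that selection with a multiplicative weight preserves independence (see Hernán et al., 2004).

### 6.3 Rates

Rates for linear functionals in deconvolution are usually derived for a given error law, under conditions on the decay of its characteristic function (Hall and Lahiri, 2008; Söhl and Trabs, 2012; Pensky, 2017). In Theorem 3 the kernel is unknown, may be singular, and may have a characteristic function with zeros. Optimizing over a Kolmogorov–Smirnov band to obtain an interval is an established technique; see Ignatiadis and Wager (2022).

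The role of analyticity has classical roots. Lemma 2 below is a dual form of the solvability of convolution equations with analytic right-hand sides, which belongs to the theory of Malgrange and Ehrenpreis (see Ehrenpreis, 1960). We prove the version we need. Theorem 4 was suggested by Bang's theorem that the non-quasianalytic classes intersect in the analytic functions (see Boman, 1964). We know of no earlier statistical characterization like Corollary 1.

### 6.4 Placebo Tests

Under (5), the proof of Lemma 1 also gives (4) with $D_{mk}$ replaced by an observed increment $\Delta_j$, $1\le j\le m$. When $\bar L_m$ omits $\Delta_j$, this is a testable restriction. It can fail even when mean pre-treatment trends are parallel, so it provides a check on the additional structure we assume.

## 7 Conclusion

Effect modification by past outcomes can be studied in a DiD design when the unobserved confounder is additive. Conditioning on a pair's total outcome preserves parallel trends and identifies the blip functions. Linear blip models can then be fit by doubly robust g-estimation. Without a blip model, the weights that always admit the parametric rate are exactly the real analytic ones.

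Our assumption is stronger than ordinary parallel trends and depends on the outcome scale. Section 4 also requires bounded outcomes and discrete adjustment variables, so it does not cover adjustment for continuous increments. We leave that extension, efficiency, and empirical evaluation to future work.

# Appendix

## A Proof of Lemma 1

Suppose $\xi$ and $\omega$ are independent given a variable $B$. They remain independent if we also condition on a function of $(B,\xi)$, or on a function of $(B,\omega)$.

The history $W_m$ is built by such steps. Indeed, $\bar L_j$ is a function of $(\omega,\bar A_{j-1})$, because $u(\xi)$ cancels from increments, and $A_j$ is a function of $(\xi,W_j)$. Hence $\xi$ and $\omega$ are independent given $W_m$.

Consider an $m$-pair given $W_m=w$. The elements $\xi,\omega,\xi',\omega'$ are independent, and $\omega$ and $\omega'$ have the same law. Since $g$ uses only covariates, increments and treatments, $D_{mk}$ is a function of $(\omega,w)$. Exchanging $\omega$ and $\omega'$ therefore preserves the joint law, fixes $(\bar Y_m+\bar Y_m',A_m,A_m')$, and changes the sign of $D_{mk}-D'_{mk}$. This proves (4).

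Now take the setting of Remark 1. At a history with an earlier initiation, $A_m=A_m'=0$, and (4) follows by exchanging the two units. For the other histories, replace every counterfactual outcome and covariate by its untreated version. The new model satisfies (5). The replacement changes neither the event $\{\bar A_{m-1}=\bar0\}$ nor the values of $(W_m,A_m,\bar Y_m,D_{mk})$ on that event. So (4) holds there too. ∎

## B Proof of Theorem 1

We have $Y_k-Y_k^{(m)}=\sum_{j=m}^{k-1}(Y_k^{(j+1)}-Y_k^{(j)})$. Since the $\mathcal F_j$ increase, iterated expectation gives

$$E[H_{mk}(\gamma^*)\mid\mathcal F_m]=E[Y_k^{(m)}\mid\mathcal F_m].$$

Thus $E[H^\dagger_{mk}(\gamma^*)\mid\mathcal F_m]=E[D_{mk}\mid\mathcal F_m]$. The two units of a pair are independent given $W_m$. Conditioning first on $(\mathcal F_m,\mathcal F'_m)$ and then applying (4) shows that $\gamma^*$ satisfies (6). It is a candidate by (2).

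Let $\gamma$ be another solution, and put $b_{mk}=\gamma_{mk}-\gamma^*_{mk}$ and $b_{mm}=0$. We use induction downward in $m$ and, for each $m$, upward in $k$. Suppose $b_{jl}=0$ for all $l>j>m$, and $b_{m,k-1}=0$. Subtracting the two versions of (6) gives

$$E[b_{mk}-b'_{mk}\mid\bar Y_m+\bar Y'_m,A_m,A'_m,W_m]=0.$$

Multiply by $e^{is\cdot(\bar Y_m+\bar Y_m')}1\{A_m=a,\ A'_m=g_m(W_m)\}$, and note that $b'_{mk}=0$ on this event. Taking expectations given $W_m=w$ yields

$$E\big[b_{mk}e^{is\cdot\bar Y_m}1\{A_m=a\}\mid w\big]\cdot E\big[e^{is\cdot\bar Y_m}1\{A_m=g_m(w)\}\mid w\big]=0.$$

For almost every $w$, this holds for all rational $s$, and hence for all $s$ by continuity. The second factor is nonzero on a dense set, so the first vanishes identically. Uniqueness of Fourier transforms gives $b_{mk}=0$ almost surely.

Finally, an exponential moment makes almost every conditional characteristic function real analytic on $\mathbb R^{m+1}$. Such a function equals one at the origin, so it cannot vanish on an open set. ∎

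## C Proof of Theorem 2

*Part (i).* Drop the indices $(m,k)$ and evaluate $q$ at an $m$-pair. Antisymmetry and (6) give

$$\langle\mu^*,F^*\rangle=E[qH^\dagger(\psi^*)\mid W_m]=\tfrac12E\big[q\{H^\dagger(\psi^*)-H^{\dagger\prime}(\psi^*)\}\mid W_m\big]=0.$$

Given $W_m$, the corresponding summand of $\Psi$ therefore has mean

$$\langle\mu^*,F\rangle+\langle\mu,F^*-F\rangle=-\langle\mu-\mu^*,F-F^*\rangle.$$

*Part (ii).* As the scalar components of $q$ vary, the possible rows of $J$ form a linear subspace of $\mathbb R^p$. Let $v$ be orthogonal to this subspace. Then for every $(m,k)$ and every bounded antisymmetric scalar $q$,

$$E[q\,v^T(G_{mk}-G'_{mk})]=2E[q\,v^TG_{mk}]=0.$$

The conditional mean of $v^T(G_{mk}-G'_{mk})$, given the conditioning variables in (6), is antisymmetric in $(A_m,A'_m)$. Taking $q$ to be its sign shows that it vanishes. Hence $\psi^*+v$ also solves (6). Theorem 1 and the absence of redundancy give $v=0$. The subspace is thus $\mathbb R^p$, and we can choose $p$ independent rows.

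*Part (iii).* Let $\mathbb P_n$ denote the average over one half. The error of the solution on that half is $\hat J^{-1}\mathbb P_n\Psi(\psi^*;\hat F,\hat\mu)$, where

$$\hat J=\mathbb P_n\sum_{m<k}\langle\delta_{V_m},\hat F_m\rangle_{mk}G^T_{mk}=J+o_P(1).$$

Condition on the other half. The difference $\Psi(\psi^*;\hat F,\hat\mu)-\Psi(\psi^*;F^*,\mu^*)$ has second moment $o_P(1)$ and, by (7), mean $o_P(N^{-1/2})$. By Chebyshev's inequality, its sample average is $o_P(N^{-1/2})$. Averaging the two halves gives the expansion. ∎

## D Proof of Theorem 3

For a finite signed measure $\sigma$ on $\mathbb R$, write $\|\sigma\|=\sup_t|\sigma((-\infty,t])|$. Convolution with a signed measure of total variation at most one does not increase this norm.

**Lemma 2.** *Let $Q$ be a nonzero finite positive measure with compact support. Let $h$ be real analytic on a neighborhood of $[0,1]$. There is a constant $C=C(h,Q)$ such that every finite signed measure $\sigma$ on $[0,1]$ satisfies*

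$$\Big|\int h\,d\sigma\Big|\le C\|\sigma*Q\|.$$

*Proof.* Translate $\sigma$ and $h$ so that $\sigma$ is supported on $[-1/2,1/2]$. Translate and normalize $Q$ so that it is a probability measure whose support has convex hull $[-b,b]$. Put $B=b+1/2$ and $\varepsilon=\|\sigma*Q\|$.

Write $\mathcal L\sigma(\zeta)=\int e^{\zeta y}\sigma(dy)$ for complex $\zeta$. Integration by parts on $[-B,B]$ gives

$$|\mathcal L\sigma(\zeta)\,\mathcal LQ(\zeta)|\le\varepsilon(1+2B|\zeta|)e^{B|\operatorname{Re}\zeta|}.$$

If $\varepsilon=0$, this forces $\sigma=0$. So assume $\varepsilon>0$.

*Step 1: a bound on four rays.* The functions

$$u(\zeta)=\log|\mathcal L\sigma(\zeta)|-\tfrac12\operatorname{Re}\zeta,\qquad v(\zeta)=\log|\mathcal LQ(\zeta)|-b\operatorname{Re}\zeta$$

are subharmonic and locally integrable. On the right half-plane, $v\le0$ and $u+v\le\log\{\varepsilon(1+2B|\zeta|)\}$. For real $R>0$ and any $\eta>0$,

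$$-v(R)\le\eta R+c_\eta,\qquad c_\eta=-\log Q([b-\eta,b])<\infty.$$

Fix $\kappa\in(0,1)$, $\rho=\kappa\pm i\sqrt{1-\kappa^2}$ and $t>0$. Let $D_1$ be the disc with center $t\rho$ and radius $\kappa t/2$. Let $D_2$ be the disc with center $R=t/\kappa$ and radius $R$, which lies in the right half-plane. Since

$$|t\rho-R|^2=R^2-t^2\le(R-\kappa t/2)^2,$$

we have $D_1\subset D_2$. The ratio of their areas is $4\kappa^{-4}$.

Apply the sub-mean-value inequality to $u$ on $D_1$ and to $v$ on $D_2$. Because $-v\ge0$ on $D_2$,

$$\begin{aligned}
u(t\rho)&\le\log\{\varepsilon(1+4Bt)\}+\operatorname{avg}_{D_1}(-v)\\
&\le\log\{\varepsilon(1+4Bt)\}+4\kappa^{-4}\operatorname{avg}_{D_2}(-v)\\
&\le\log\{\varepsilon(1+4Bt)\}+4\kappa^{-4}(\eta t/\kappa+c_\eta).
\end{aligned}$$

Choose $\eta=\kappa^7/4$. With a constant $C_\kappa$ depending only on $\kappa$ and $Q$, we obtain

$$|\mathcal L\sigma(t\rho)|\le C_\kappa\,\varepsilon\,(1+4Bt)\,e^{(\kappa/2+\kappa^2)t}. \tag{8}$$

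The same argument applies in the left half-plane, using the mass of $Q$ near $-b$. So (8) holds for all four directions $\rho=\pm\kappa\pm i\sqrt{1-\kappa^2}$.

*Step 2: Cauchy's formula.* Consider the rhombus

$$\Gamma=\{z:\ \kappa|\operatorname{Re}z|+\sqrt{1-\kappa^2}\,|\operatorname{Im}z|=\kappa/2+2\kappa^2\}.$$

It surrounds $[-1/2,1/2]$ and shrinks to that interval as $\kappa\to0$. Fix $\kappa$ so that $h$ extends holomorphically to a neighborhood of $\Gamma$ and its interior.

For each $z\in\Gamma$, one of the four directions satisfies $\operatorname{Re}(\rho z)=\kappa/2+2\kappa^2$. Then $\operatorname{Re}\{\rho(z-y)\}\ge2\kappa^2$ for $|y|\le1/2$. Fubini's theorem and (8) give

$$\Big|\int\frac{\sigma(dy)}{z-y}\Big|=\Big|\rho\int_0^\infty e^{-t\rho z}\mathcal L\sigma(t\rho)\,dt\Big|\le C_\kappa\varepsilon\int_0^\infty(1+4Bt)e^{-\kappa^2t}dt.$$

The lemma follows from

$$\int h\,d\sigma=\frac1{2\pi i}\oint_\Gamma h(z)\int\frac{\sigma(dy)}{z-y}\,dz.\qquad ∎$$

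We now prove the theorem. Cells of probability zero are almost surely empty, and we discard them. For a cell $c$ at time $j$, let $1_c$ be its indicator and define

$$F_c(B)=E[1_c1\{Y_m\in B\}],\qquad \mu_c(B)=E[1_c1\{Y_m\in B\}(Y_k^{(j)}-Y_j)].$$

Sum (4) for $j$-pairs over the outcome times $j+1,\dots,k$. Since $Y_m+Y_m'$ is a coordinate of $\bar Y_j+\bar Y_j'$, we get

$$\mu_c*F_{c^g}=\mu_{c^g}*F_c. \tag{9}$$

The sample versions of these measures are

$$\hat F_c=\frac1N\sum_{i\in c}\delta_{Y_{im}},\qquad \mu_c[y]=\frac1N\sum_{i\in c}(y_i^{(j)}-Y_{ij})\delta_{Y_{im}}.$$

All of these measures have total variation at most one, and

$$T(y)=\max_c\|\mu_c[y]*\hat F_{c^g}-\mu_{c^g}[y]*\hat F_c\|.$$

*Part (i).* By (2), the true counterfactuals $y_i^{*(j)}=Y_{ik}^{(j)}$ form an imputation. Let $\hat\epsilon$ be the largest of the at most $2M$ quantities $\|\hat F_c-F_c\|$ and $\|\mu_c[y^*]-\mu_c\|$. By (9), $T(y^*)\le4\hat\epsilon$.

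Each of these quantities has the form $\sup_t|(\mathbb P_N-P)\chi1\{Y_m\le t\}|$ with $|\chi|\le1$. Symmetrize, order the observations by $Y_m$, and apply Doob's $L^2$ inequality. This bounds its expectation by $4/\sqrt N$, so $E\hat\epsilon\le8M/\sqrt N$.

By McDiarmid's inequality, each quantity exceeds $\epsilon_N$ with probability at most $\alpha/(2M+2)$. By Hoeffding's inequality, $|\theta_h(y^*)-\theta_h|$ exceeds $\epsilon_N\|h\|_\infty$ with probability at most $2\alpha/(2M+2)$. If none of these events occurs, then $\theta_h\in CI_h$. A union bound proves (i).

*Part (iii).* Fix an imputation $y$. Put $\sigma_c=\mu_c[y]-\mu_c[y^*]$, which has total variation at most one, and put $r=T(y)+6\hat\epsilon$. The triangle inequality gives

$$\|\sigma_c*F_{c^g}-\sigma_{c^g}*F_c\|\le T(y)+T(y^*)+2\hat\epsilon\le r. \tag{10}$$

For $c$ at time $j$, let $\sigma_c^+$ be the sum of $\sigma_{c'}$ over the cells $c'$ at time $j+1$ that extend $c$. Set $\sigma_c^+=0$ if $j=k-1$. The constraints on imputations give $\sigma_{c^g}=\sigma^+_{c^g}$.

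Let $Q_j$ be the convolution of the measures $F_{c^g}$ over all reference cells at times $j,\dots,k-1$, and let $Q_k=\delta_0$. By (3), $Q_j$ is a nonzero positive measure. It has compact support and depends only on the design. Define

$$\beta_j=\sum_{c\text{ at time }j}\|\sigma_c*Q_j\|,\qquad\beta_k=0.$$

For $c$ at time $j$, (10) gives

$$\|\sigma_c*Q_j\|\le\|\sigma_c*F_{c^g}*Q_{j+1}\|\le r+\|\sigma^+_{c^g}*Q_{j+1}\|\le r+\beta_{j+1}.$$

Hence $\beta_j\le M(r+\beta_{j+1})$, and every $\beta_j$ is at most a constant times $r$.

Now $\theta_h(y)-\theta_h(y^*)=\int h\,d\sigma$, where $\sigma$ is the sum of $\sigma_c^+-\sigma_c$ over the time-$m$ cells in $\mathcal C$. Moreover, $\|\sigma*Q_m\|\le\beta_m+\beta_{m+1}$. Lemma 2 therefore gives, for all imputations $y$,

$$|\theta_h(y)-\theta_h(y^*)|\le C\{T(y)+6\hat\epsilon\}. \tag{11}$$

Since $T(\hat y)\le T(y^*)\le4\hat\epsilon$, it follows that

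$$E|\hat\theta_h-\theta_h|\le10C\,E\hat\epsilon+\|h\|_\infty N^{-1/2}.$$

Also by (11), the length of $CI_h$ is at most $2C(4\epsilon_N+6\hat\epsilon)+2\epsilon_N\|h\|_\infty$. This proves (iii).

*Part (ii).* Given $\eta>0$, choose a polynomial $p$ with $E|h(Y_m)-p(Y_m)|\le\eta$. This choice depends only on $h$, $\eta$ and the design. Every imputation satisfies

$$|\theta_h(y)-\theta_p(y)|\le\mathbb P_N|h(Y_m)-p(Y_m)|.$$

Apply (11) to $p$. The risk and the expected length for $h$ are then both at most $2\eta+O(N^{-1/2})$, uniformly over $\mathcal P(\mathcal D)$. Let $N\to\infty$ and then $\eta\to0$. ∎

## E Proof of Theorem 4

Choose $b>0$ with $6b<\min(y_0,1-y_0)$, and let $I=[y_0-b,y_0+b]$. Let $\mathcal E_j(f)$ be the $L^1(I)$ distance from $f$ to the polynomials of degree at most $j$. We use three classical facts (Cheney, 1966; DeVore and Lorentz, 1993).

* **Jackson's theorem.** Suppose $f$ has $l\ge1$ continuous derivatives on an interval of length $2b$, and $j\ge2l$. Then $f$ is uniformly within $(\pi b/j)^l\|f^{(l)}\|_\infty$ of a polynomial of degree at most $j$ on that interval.
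* **Bernstein's theorem.** If $f$ is continuous and $\mathcal E_j(f)$ decays exponentially, then $f$ is analytic in the interior of $I$. This follows from the usual uniform version by telescoping, since polynomials of degree $j$ satisfy $\sup_I|p|\le C(j+1)^2\int_I|p|$.
* **Duality.** For $f\in L^1(I)$, there is a function $r$ supported on $I$, with $|r|\le1$, that is orthogonal to all polynomials of degree at most $j$ and satisfies $\int rf=\mathcal E_j(f)$.

*Step 1: a smoothing bound.* Let $0<\eta\le1$ and $\eta j\ge10$, and put $l=\lfloor\eta j/10\rfloor$. Let $\lambda_{\eta,j}$ be the law of a sum of $l$ independent uniform variables on $[-\eta b/l,\eta b/l]$. It is symmetric and supported on $[-\eta b,\eta b]$.

For bounded continuous $f$, differentiating once through each uniform factor gives

$$\|(f*\lambda_{\eta,j})^{(l)}\|_\infty\le\{l/(\eta b)\}^l\|f\|_\infty.$$

By Jackson's theorem, on any interval of length $2b$,

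$$\inf_{\deg p\le j}\ \sup|f*\lambda_{\eta,j}-p|\le(\pi/10)^l\|f\|_\infty\le3e^{-\eta j/10}\|f\|_\infty. \tag{12}$$

*Step 2: a moving average of $h$ is hard to approximate.* Extend $h$ by zero outside $[0,1]$. Put $\Phi(x)=\int_{-\infty}^xh$ and $\Phi_t(x)=\Phi(x+t)-\Phi(x)$. We claim that for some $t\in[b/2,b]$, the sequence $\mathcal E_j(\Phi_t)$ does not decay exponentially.

Suppose otherwise. Then the closed sets

$$\{t\in[b/2,b]:\ \mathcal E_j(\Phi_t)\le ne^{-j/n}\text{ for all }j\},\qquad n=1,2,\dots,$$

cover $[b/2,b]$. By Baire's theorem, one of them contains an interval $[t_0-\eta b,t_0+\eta b]$ with $0<\eta\le1$.

Averaging $\Phi_{t_0+s}$ over $s\sim\lambda_{\eta,j}$ gives $(\Phi*\lambda_{\eta,j})(\cdot+t_0)-\Phi$. Since $\mathcal E_j$ is a continuous seminorm, (12) yields, for large $j$,

$$\mathcal E_j(\Phi)\le ne^{-j/n}+6b\|\Phi\|_\infty e^{-\eta j/10}.$$

By Bernstein's theorem, $\Phi$ is analytic near $y_0$. As $h=\Phi'$ almost everywhere, this contradicts the hypothesis and proves the claim.

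Fix such a $t$. We can choose integers $j_i\ge10\cdot4^i$, for $i\ge1$, with $\mathcal E_{j_i}(\Phi_t)\ge\exp(-4^{-i}j_i)$. Put $\delta_i=\exp(-2^{-i}j_i/10)$, so that $\delta_i\to0$. Duality supplies functions $r_i$ on $I$ with $|r_i|\le1$, orthogonal to polynomials of degree at most $j_i$, such that

$$\int r_i\Phi_t\ge\delta_i^{\,10\cdot2^{-i}}. \tag{13}$$

*Step 3: the design.* Let $S_0$ have the symmetric triangular density on $[-3b,3b]$. Let $S_i\sim\lambda_{2^{-i},j_i}$ for $i\ge1$, with all these variables independent. Then $\sum_{i\ge1}|S_i|\le b$.

The density $f_0$ of $\sum_{i\ge0}S_i$ is supported on $[-4b,4b]$ and is at least $1/(9b)$ on $[0,b]$. For each $i$, it is the convolution of $\lambda_{2^{-i},j_i}$ with a continuous function bounded by $1/(3b)$. Orthogonality and (12) therefore give $\|r_i*f_0\|_\infty\le2\delta_i$. The function $r_i*f_0$ is supported on an interval of length $10b$, so

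$$\int|r_i*f_0|\le20b\,\delta_i. \tag{14}$$

Fix $\epsilon\in(0,1)$ and put $f_1=(1-\epsilon)f_0+\epsilon t^{-1}1_{[0,t]}$. Let $A_0$ be a fair coin, and let $U$ have density $f_a$ given $A_0=a$. We have

$$(1-\epsilon)f_0\le f_1\le(1+17\epsilon)f_0,$$

so $P(A_0=1\mid U)$ is uniformly as close to $1/2$ as we wish when $\epsilon$ is small.

Let $X$ be uniform on $I$, independent of $(U,A_0)$, and set $Y_0=U+X$. The law of $(Y_0,A_0)$ is the design $\mathcal D$. It does not depend on $i$ or $N$.

*Step 4: two laws that are hard to distinguish.* Under $P_i^\pm$, let $D$ take the values $b$ and $-b$, with $E[D\mid X]=\pm b\,r_i(X)$. Let $(X,D)$ be independent of $(U,A_0)$, and put

$$Y_1(0)=Y_0+D,\qquad Y_1(1)=Y_0.$$

All outcomes lie in $[0,1]$. Model (5) holds with $\xi=(U,A_0)$ and $\omega=(X,D)$, so both laws belong to $\mathcal P(\mathcal D)$.

The observed laws differ only among the untreated. Their total variation distance is $(4b)^{-1}\int|r_i*f_0|$, which is at most $5\delta_i$ by (14). For samples of size $N_i=\lfloor1/(10\delta_i)\rfloor$, the distance is thus at most $1/2$.

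The targets are $\theta_h(P_i^\pm)=\mp d_i$, where

$$d_i=\frac14\Big\{\frac\epsilon t\int r_i\Phi_t+(1-\epsilon)\int h\,(r_i*f_0)\Big\}.$$

By (13) and (14),

$$d_i\ge\frac{\epsilon}{4t}\,\delta_i^{\,10\cdot2^{-i}}-5b\|h\|_\infty\delta_i .$$

Hence $N_i^\beta d_i\to\infty$ for every $\beta>0$. By Le Cam's two-point bound, every estimator based on $N_i$ units has risk at least $d_i/2$ under one of the two laws. ∎

## F Proof of Theorem 5

*Part (i).* Telescoping gives

$$Y_k-Y_k^{(\tau)}=\sum_{j<k}1\{\tau\le j\}(Y_k^{(j+1)}-Y_k^{(j)}).$$

Take expectations, conditioning the $j$th term on $\mathcal F_j$.

*Part (ii).* For real $s$ near zero, define a probability measure by $dP_s\propto e^{sY_0}dP$. Since $e^{sY_0}=e^{su(\xi)}e^{sx_0(\omega)}$, the elements $\xi$ and $\omega$ remain independent under $P_s$. By the argument in Appendix A, $A_m$ is independent of $\omega$ given $W_m$ under $P_s$. Its conditional probabilities are

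$$\pi^s_m(a\mid W_m)=\frac{E[e^{sY_0}1\{A_m=a\}\mid W_m]}{E[e^{sY_0}\mid W_m]},$$

which are positive and identified.

Let $B=(\bar Z_K,\bar\Delta_K)$. Its counterfactual version $B(\bar a)$ is a function of $\omega$, and equals $B$ when $\bar A_{K-1}=\bar a$. For bounded $f\ge0$,

$$E\big[e^{sY_0}f\{B(\bar a)\}\big]=E\Big[e^{sY_0}f(B)\prod_{m=0}^{K-1}\frac{1\{A_m=a_m\}}{\pi^s_m(a_m\mid W_m)}\Big].$$

To verify this, replace $B$ by $B(\bar a)$ on the right and pass to $P_s$. Then remove the factors one at a time by conditioning on $(\omega,W_m)$, for $m=K-1,\dots,0$.

By uniqueness of moment generating functions, these identities determine the joint law of $(Y_0,B(\bar a))$. They therefore determine the law of $(\bar Y_K(\bar a),\bar Z_K(\bar a))$ for every $\bar a$. Finally,

$$Y_k(d)=\sum_{\bar a_{k-1}}Y_k(\bar a_{k-1})\prod_{m<k}1\big\{d_m(\bar Y_m(\bar a_{m-1}),\bar Z_m(\bar a_{m-1}),\bar a_{m-1})=a_m\big\},$$

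and the expectation of each summand is identified. ∎
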